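# Low-Rank Tensor Learning with Guarantees Independent of Order and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor trace norm is the natural convex surrogate for tensor rank, but it is NP-hard to compute. Cheng, Yu, Zhang, Xing and Schuurmans showed that generalized conditional gradient solves trace norm regularized problems on order-$K$ tensors of dimension $d$ within a factor $d^{(K-2)/2}$, plus a vanishing additive error. We remove the dependence of this factor on both $d$ and $K$. For normalized additive error $\epsilon$ and any fixed $\eta>0$, we obtain the factor $1+\eta$ in time $\exp(\tilde O(\epsilon^{-1/2}))$ times a fixed polynomial in $K$, $d$ and the number of observations. The exponent $1/2$ is optimal under the conjectured running time tradeoff for tensor PCA. In time quasi-polynomial in $1/\epsilon$ we obtain the factor $\exp(O(\log^2(1/\epsilon)))$, again for all orders. At the original factor, we reduce the number of iterations by $d^{K-2}$. The main tool is an additive approximation scheme for the tensor spectral norm whose cost is polynomial in the order.

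## 1 Introduction

Low rank is a common prior for multi-way data. It matters most when the order is high, because a table with $K$ attributes has $d^K$ cells and only a few can be observed. The convex way to impose this prior is to penalize the tensor trace norm. Both this norm and its dual, the spectral norm, are NP-hard to compute [2, 3].

Cheng et al. [1] proved that an $\alpha$-approximation of the spectral norm, used inside generalized conditional gradient (GCG), yields an $\alpha$-approximation of the learning problem at rate $O(1/t)$. Their slicing oracle has $1/\alpha=d^{(K-2)/2}$. Bach [4] gave a related analysis in which only the regularizer is inflated. Sphere coverings improve $\alpha$ by logarithmic factors [1, 5], and there is evidence that polynomial time algorithms must lose about $d^{(K-2)/4}$ [6]. These multiplicative guarantees all deteriorate exponentially with the order.

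Additive approximation offers another route. For fixed $K$, the spectral norm can be found up to $\delta$ times the Frobenius norm [7, 8]. Bernasconi and Malavolta [9] recently treated growing $K$, in time polynomial in the full size $d^K$ for fixed $\delta$. Their enumeration costs $\exp(\tilde O(K/\delta^2))$. For the related problem of learning the closest product state of $K$ qubits, Bakshi et al. [10] need time $K^{\mathrm{poly}(1/\delta)}$.

Our goal is a learning guarantee in which the order and the dimension affect only a fixed polynomial in the running time. In Section 4.1 we approximate the spectral norm additively in time
$$\mathrm{poly}(z,K,d)\cdot\exp(\tilde O(1/\delta)),$$
where $z$ is the number of nonzero entries. We also give a coarser oracle with quasi-polynomial cost in $1/\delta$. Section 4.2 converts these oracles into our main result, Theorem 2. Section 5 compares the bounds with earlier ones and shows that the exponent is conditionally optimal. The contribution is theoretical, and we report no experiments.

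## 2 Preliminaries

We consider tensors in $\mathbb R^{d_1\times\cdots\times d_K}$ with $d=d_1\ge\dots\ge d_K$ and $K\ge3$. The Euclidean or Frobenius norm is $|\cdot|$, and $P_V$ is the orthogonal projection onto a subspace $V$. A *tuple* $x=(x_1,\dots,x_K)$ consists of one unit vector per mode. We write $\mathcal A(x)=\langle\mathcal A,x_1\otimes\cdots\otimes x_K\rangle$.

The tensor spectral norm is $\|\mathcal A\|_{\rm sp}=\max_x\mathcal A(x)$. Its dual $\|\cdot\|_{\rm tr}$ is the trace norm, whose unit ball is the convex hull of the unit rank-1 tensors. Thus $\|\mathcal A\|_{\rm sp}\le|\mathcal A|\le\|\mathcal A\|_{\rm tr}$.

Running times count real arithmetic operations. We allow uniform and Gaussian sampling, and eigendecompositions at polynomial cost. All implicit constants, including the degrees of polynomials, are independent of $K$ and $d$.

## 3 Trace Norm Regularized Learning

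The problem is
$$\min_{\mathcal W}\ f(\mathcal W):=\ell(\mathcal W)+\lambda\|\mathcal W\|_{\rm tr},\tag{1}$$
where $\lambda>0$, and $\ell\ge0$ is convex with an $L$-Lipschitz gradient in the Frobenius norm. We assume that each gradient is supplied as a sum of at most $z$ rank-1 tensors. In tensor completion, $z$ is the number of observed entries.

Let $\alpha=\prod_{k\ge3}d_k^{-1/2}$. With the slicing oracle, Theorem 1 of [1] gives, for losses with bounded sublevel sets and all $\mathcal W$,
$$f(\mathcal W_t)\le \frac{f(\mathcal W)}{\alpha}+\frac{2C}{t+3}.\tag{2}$$

Both terms depend on the size of the tensor. The bound on $C$ in the appendix of [1] contains $L\|\mathcal W\|_{\rm tr}^2/\alpha^2$, and this dependence is unavoidable for basic GCG with slicing, started at zero. To see this, let $\mathcal X$ be the unit tensor with equal entries, $\ell(\mathcal W)=\frac12|\mathcal W-\mathcal X|^2$ and $\lambda=\alpha/8$. After $t=\lfloor1/(2\alpha^2)\rfloor$ steps, at least half of the slices are still zero. Hence $f(\mathcal W_t)\ge1/4$, whereas $f(\mathcal X)/\alpha=1/8$. This forces $C\ge1/(32\alpha^2)$.

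## 4 Approximate Algorithms for Arbitrary Order

We track three properties of an update direction separately.

**Definition 1.** A tensor $\mathcal Z$ is a $(\rho,\mu,\delta)$-*direction* for $\mathcal G$ if
$$\|\mathcal Z\|_{\rm tr}\le\rho,\qquad|\mathcal Z|\le\mu,\qquad\langle\mathcal G,\mathcal Z\rangle\ge\|\mathcal G\|_{\rm sp}-\delta|\mathcal G|.$$

After rescaling, the oracle of [1] returns a $(1/\alpha,1/\alpha,0)$-direction.

### 4.1 Three Oracles for the Tensor Spectral Norm

**Theorem 1.** *Let $\mathcal G$ be given as a sum of $z$ rank-1 tensors. Let $0<\delta\le1/2$ and $\Lambda=\log(4/\delta)$.*

*(a) A $(1/\alpha,1,0)$-direction can be formed from the leading singular pair of each slice of $\mathcal G$.*

*(b) For some $\rho=\exp(O(\Lambda^2))$, a rank-1 $(\rho,\rho,\delta)$-direction can be found in time $\mathrm{poly}(z,K,d)\exp(\Lambda^{O(1)})$.*

*(c) A rank-1 $(1,1,\delta)$-direction can be found in time $\mathrm{poly}(z,K,d)\exp(O(\Lambda^8/\delta))$.*

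*The algorithms in (b) and (c) succeed with probability at least $2/3$.*

Appendices A and B contain the proof. Parts (b) and (c) first compute a short list of tuples, one of which is within distance $O(\sqrt\Lambda)$ of a maximizer. Around that tuple, the objective is close to a polynomial of degree $O(\Lambda)$, whatever $K$ is.

For (c), we then guess $\tilde O(1/\delta)$ coordinates of the maximizer, choosing the coordinate directions adaptively. We stop when the cubic and higher terms in the unknown remainder are negligible and the remainder is spread out over the eigenvectors of the Hessian. At that point a random sign vector can replace it.

Several ingredients come from earlier work. Building a cover one mode at a time and truncating to low degree around a nearby product vector are ideas of Bakshi et al. [10]. Our progress argument is an energy increment in the style of Frieze and Kannan [13]. Covering by shifted Gaussians comes from the proof of the dual Sudakov inequality [15] and from Latała [14]. A square-root saving in the exponent was obtained for best separable state, by other methods, in [16].

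### 4.2 Conditional Gradient with Additive Oracles

We use a variant of GCG [11, 12] that rescales the iterate after each step, as rescaled greedy methods do [17].

**Algorithm 1.** Set $\mathcal W_0=0$ and $s_0=0$. For $t=0,\dots,T-1$:

1. Find a $(\rho,\mu,\delta)$-direction $\mathcal Z_t$ for $\mathcal G_t=-\nabla\ell(\mathcal W_t)$.
2. Put $b=(\langle\mathcal G_t,\mathcal Z_t\rangle-\lambda\rho)_+/(L\mu^2)$, $\mathcal W'=\mathcal W_t+b\mathcal Z_t$ and $s'=s_t+b\rho$.
3. Choose $a\ge0$ minimizing $\ell(a\mathcal W')+\lambda as'$. Set $\mathcal W_{t+1}=a\mathcal W'$ and $s_{t+1}=as'$.

**Theorem 2 (Main theorem).** *Let $\epsilon,\eta\in(0,1]$ and $\theta=4/(\eta\epsilon)$. Run Algorithm 1 with an oracle from Theorem 1, using the parameters below. With probability at least $2/3$, simultaneously for all $\mathcal W$,*
$$f(\mathcal W_T)\le(1+\eta)\big(\ell(\mathcal W)+\rho\lambda\|\mathcal W\|_{\rm tr}\big)+\epsilon L\|\mathcal W\|_{\rm tr}^2.\tag{3}$$

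| Oracle | Factor $\rho$ | Iterations $T$ | Oracle cost per iteration |
|---|---|---|---|
| (a) | $1/\alpha$ | $\lceil16/\epsilon\rceil$ | one leading singular pair per slice |
| (b) | $\exp(O(\log^2\theta))$ | $\lceil16\rho^2/\epsilon\rceil$ | $\mathrm{poly}(z,K,d)\exp(\log^{O(1)}\theta)$ |
| (c) | $1$ | $\lceil16/\epsilon\rceil$ | $\mathrm{poly}(z,K,d)\exp(O(\sqrt\theta\log^8\theta))$ |

*In case (a) the algorithm is deterministic and (3) holds with $\eta=0$. In cases (b) and (c) the output is an explicit sum of $T$ rank-1 tensors.*

The proof is in Appendix C. It needs no assumption on sublevel sets.

Case (c) also gives a purely multiplicative guarantee. A minimizer $\mathcal W^*$ of (1) satisfies $\lambda\|\mathcal W^*\|_{\rm tr}\le f(\mathcal W^*)\le\ell(0)$. Therefore any $\epsilon\le\eta\lambda^2/(L\ell(0))$ yields $f(\mathcal W_T)\le(1+2\eta)\min f$.

## 5 Complexity Comparisons

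Case (a) solves the same singular vector problems per iteration as [1]. It leaves the loss uninflated and removes the factor $\alpha^{-2}$ from the iteration bounds of [1, 4]. Its iterates have rank at most $t$ in each slice, rather than rank $t$ in total.

Cases (b) and (c) replace the factor $d^{(K-2)/2}$ in (2) by a quantity that depends on neither $d$ nor $K$. Relative to [9], Theorem 1(c) lowers the exponent from $\tilde O(K/\delta^2)$ to $\tilde O(1/\delta)$, and replaces $\mathrm{poly}(d^K)$ by a polynomial in the length of the sparse input. On the other hand, the algorithm of [9] is deterministic and allows general convex constraints on the factors.

The price in (b) and (c) is a superpolynomial dependence on $1/\epsilon$. For constant factors, the next result indicates that our exponent cannot be lowered, even when $K=3$.

**Proposition 3.** *Fix $c\ge1$ and $\omega>0$. Suppose an algorithm for order-3 problems achieves $f(\widehat{\mathcal W})\le cf(\mathcal W)+\epsilon L\|\mathcal W\|_{\rm tr}^2$ for all $\mathcal W$, with probability $2/3$, in time $\mathrm{poly}(d)\exp(O(\epsilon^{-\omega}))$. Let $\mathcal N\in\mathbb R^{d\times d\times d}$ have independent standard Gaussian entries, and let $v$ be an unknown unit vector. Then, for some constant $b$, one can distinguish $b\sqrt d\,v^{\otimes3}+\mathcal N$ from $\mathcal N$ with high probability in time $\exp(O(d^{2\omega}))$.*

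The tradeoff conjectured to be optimal for tensor PCA [18, 19] requires time $\exp(d^{1-o(1)})$ at this signal strength. Under that conjecture, $\omega\ge1/2$. The proposition is proved in Appendix C.

## 6 Conclusion

Once an additive error is allowed, as it already is in the analysis of GCG, the approximation factor for trace norm regularized learning need not depend on the order or the dimension. It can be brought arbitrarily close to one, with a conditionally optimal exponent in the running time. We have not optimized logarithmic factors or constants. We also do not know whether the quasi-polynomial factor in case (b) can be made polynomial.

## A Coordinates Around a Nearby Tuple

In Appendices A and B, $\mathcal A$ is a sum of $z$ rank-1 tensors with $|\mathcal A|=1$. We set $\Lambda=\log(4/\delta)$ and $R=26\sqrt\Lambda$. Tuples carry the pseudometric
$$\mathrm{dist}(x,p)^2=\sum_k\min_\pm|x_k\pm p_k|^2.$$

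Call a tuple $x$ a *target* if $\tau:=|\mathcal A(x)|\ge2\delta$ and, for every $k<K$, contracting $\mathcal A$ with all factors except $x_k$ gives $\mathcal A(x)x_k$. If $\|\mathcal A\|_{\rm sp}\ge2\delta$, every maximizer is a target.

To *guess* a quantity means to draw it uniformly from a known finite set. A *trial* is a randomized procedure, aborted if it exceeds the bounds on rounds or dimensions given in its analysis.

We use two facts about a standard Gaussian vector $g$. For a fixed vector $s$ and a measurable set $S$,
$$\Pr(g+s\in S)\ge\tfrac12\quad\Longrightarrow\quad\Pr(g\in S)\ge\tfrac14e^{-|s|^2}.\tag{4}$$
This follows from Cauchy–Schwarz, since the likelihood ratio has second moment $e^{|s|^2}$. For a symmetric matrix $B(g)$ linear in $g$ and an integer $q\ge1$, the noncommutative Khintchine inequality [20] states
$$\mathbb E\operatorname{tr}B(g)^{2q}\le(2q)^q\operatorname{tr}\big[(\mathbb E B(g)^2)^q\big].\tag{5}$$

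### A.1 The chart

Fix a known tuple $p$, a target $x$ with $\mathrm{dist}(x,p)\le R$, and $0<\gamma\le1/(8R^2)$. Both values of $\gamma$ used below satisfy $\log(1/\gamma)=O(\Lambda)$. Choose the signs of the $x_k$ so that $\langle x_k,p_k\rangle\ge0$, and replace $\mathcal A$ by $\pm\mathcal A$ so that $\mathcal A(x)=\tau$.

Let $Q_k$ project mode $k$ onto $E_k=p_k^\perp$, and let $E=\bigoplus_kE_k$. Put $s_k=|Q_kx_k|$ and $J=\{k:s_k^2>\gamma\}$. Then $\sum_ks_k^2\le R^2$ and $|J|\le R^2/\gamma$. Define $c\in[0,1]^K$ and $y\in E$ as follows.

- For $k\in J$, let $c_k$ be $\langle x_k,p_k\rangle$ rounded down to a multiple of $\delta\gamma^2$, and let $y_k=Q_kx_k$.
- For $k\notin J$, let $c_k=1$ and $y_k=Q_kx_k/\langle x_k,p_k\rangle$.

Enlarge mode $k$ by a new orthogonal unit vector $o_k$, with $Q_ko_k=0$. Set
$$n_k=c_kp_k+R^{-1}\sqrt{1-c_k^2}\;o_k .$$
The extra coordinate ensures $|n_k|\ge1/R$ even when $c_k=0$.

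The operator $N=\sum_kQ_k$ has integer eigenvalues. Let $\Pi$ project onto its eigenspaces with eigenvalue at most
$$D=\lceil10(R^2+\log(1/(\delta\gamma)))\rceil .$$
Put $M=R^2D$, $\hat{\mathcal A}=\Pi\mathcal A$ and $\nu=\exp((|c|^2+|y|^2-K)/2)$. For $u\in E$ define
$$\Psi(u)=\nu^{-1}\bigotimes_k(n_k+u_k),\qquad\Phi(u)=\langle\mathcal A,\Psi(u)\rangle,\qquad\hat\Phi(u)=\langle\hat{\mathcal A},\Psi(u)\rangle .$$
Thus $\hat\Phi$ consists of the terms of $\Phi$ of degree at most $D$. Let $x(u)$ be the tuple obtained by normalizing each $c_kp_k+u_k$, using $p_k$ if this vector is zero.

**Lemma 4.**

1. *$|y|^2\le2R^2$ and $\Phi(y)\ge(1-2\gamma R^2)\tau$.*
2. *For all complex $u$, each of $|\Phi(u)|$, $|\hat\Phi(u)|$ and $|\Psi(u)|/e$ is at most $\exp((|u|^2-|y|^2)/2)$.*
3. *For real $u$ with $|u|\le|y|$, we have $|\Phi(u)-\hat\Phi(u)|\le\delta\gamma$ and $|\mathcal A(x(u))|\ge|\Phi(u)|$.*
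4. *For real $u$, $\mathrm{dist}(x(u),x)\le2|u-y|+1$.*
5. *The sign of $\mathcal A$ and the vector $c$ can be guessed with probability $\exp(-O(\Lambda^2/\gamma))$.*

*Proof.* Write $\xi_k=c_kp_k+y_k$.

(1) For $k\in J$ we have $|\xi_k|\le1$ and $|\xi_k-x_k|\le\delta\gamma^2$. For $k\notin J$, the vector $\xi_k$ is a positive multiple of $x_k$, and $|y_k|^2\le2s_k^2\le2\gamma$. Hence $|y|^2\le2R^2$.

Let $m_0=\prod_{k\notin J}|\xi_k|$. Replacing the factors in $J$ one at a time gives $\langle\mathcal A,\bigotimes_k\xi_k\rangle\ge m_0(\tau-\delta\gamma R^2)$. Since $\log(1+a)\ge a-a^2/2$ for $a\ge0$,
$$\nu\le\exp\Big(\tfrac12\sum_{k\notin J}|y_k|^2\Big)\le m_0e^{\gamma R^2}.$$
Dividing proves the claim.

(2) Apply $a\le e^{(a^2-1)/2}$ to the norm of each factor. The coordinates $o_k$ do not affect $\Phi$ or $\hat\Phi$. For $\Psi$ they cost at most a factor $e$, because $\sum_k(1-c_k^2)\le2R^2$.

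(3) We have $2^N\Psi(u)=\Psi(2u)$. Therefore
$$|(I-\Pi)\Psi(u)|\le2^{-D}|\Psi(2u)|\le2^{-D}e^{1+3R^2}\le\delta\gamma .$$
The second assertion follows from $\prod_k|c_kp_k+u_k|\le\nu$.

(4) Use $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$ in each mode, with $b=x_k$ on $J$ and $b=\xi_k$ elsewhere. The rounding contributes at most $2\delta\gamma^2\sqrt{|J|}\le1$. When $a=0$, the right side equals 2 and bounds the distance between any two unit vectors.

(5) Let $k\in J$ with $k<K$. Let $\mathcal X$ be $\bigotimes_jx_j$ with its $k$-th factor replaced by $Q_kx_k/s_k$. Since $x$ is a target, $\langle\mathcal A,\mathcal X\rangle=\tau s_k\ge2\delta\sqrt\gamma$. Also
$$|(I-\Pi)\mathcal X|\le2^{-D}|2^N\mathcal X|\le2^{1-D}e^{3R^2/2}\le\delta\gamma .$$
As $Q_k\mathcal X=\mathcal X$, we get $|Q_k\hat{\mathcal A}|\ge\delta\sqrt\gamma$. But $\sum_k|Q_k\hat{\mathcal A}|^2\le D$. So $J$ lies in a computable set of at most $1+D/(\delta^2\gamma)$ modes. Each of its at most $R^2/\gamma$ elements, together with its value $c_k$, has $e^{O(\Lambda)}$ possibilities. ∎

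### A.2 Derivatives

For $v\in E$, let $a_v$ be the sum over $k$ of the matrix $n_kv_k^\top/|n_k|^2$ acting on mode $k$. Write $a_i$ when $v$ is the $i$-th vector of an orthonormal basis of $E$.

**Lemma 5.** *The operators $a_v$ commute, preserve the range of $\Pi$, and satisfy $\partial_v\Psi=a_v^\top\Psi$. For $\mathcal X$ in the range of $\Pi$,*
$$\sum_i|a_i\mathcal X|^2\le M|\mathcal X|^2,\qquad\text{and in particular}\qquad|a_v\mathcal X|\le\sqrt M\,|v|\,|\mathcal X|.\tag{6}$$

*Proof.* Terms on different modes commute. Two terms on the same mode multiply to zero, since $v_k\perp n_k$. Each $a_v$ lowers the eigenvalue of $N$ by one. The $k$-th term of $a_v^\top$ sends $n_k+u_k$ to $v_k$, which gives the derivative formula. Finally, $\sum_ia_i^\top a_i=\sum_kQ_k/|n_k|^2\preceq R^2N$. ∎

Let $\Gamma(\mathcal X)$ be the Gram matrix $[\langle a_i\mathcal X,a_j\mathcal X\rangle]_{ij}$. Then $v^\top\Gamma(\mathcal X)v=|a_v\mathcal X|^2$ and $\operatorname{tr}\Gamma(\mathcal X)\le M|\mathcal X|^2$.

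**Computational efficiency.** The trials below need only inner products among rank-1 tensors and tensors $a_{v_1}\cdots a_{v_l}\hat{\mathcal A}$ with $l\le D$. The latter are tensor trains of bond dimension at most $z(D+1)2^l$. The bond records the rank-1 term of $\mathcal A$, the running value of $N$, and which of the $l$ operators have already acted. One sweep over the modes computes an inner product.

Since $D=O(\Lambda)$, every trial takes time $\mathrm{poly}(z,K,d,1/\delta)$. The unknown scalar $\nu$ only rescales $\Phi$ and is never needed.

## B Approximating the Spectral Norm

### B.1 Locating a maximizer

**Lemma 6.** *Given $p$ within distance $R$ of a target $x$, there is a trial that returns a tuple within distance $6\sqrt\Lambda$ of $x$ with probability $\exp(-\Lambda^{O(1)})$.*

*Proof.* Guess the chart with $\gamma=1/(8R^2)$. By Lemma 4, $\hat\Phi(y)\ge\delta$. We grow a subspace $V\subseteq E$ from $\{0\}$. Write $w=y-P_Vy$ and $b_m=|a_w^m\hat{\mathcal A}|$. Note that $b_0\le1$, and $b_m=0$ for $m>D$.

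*Case 1: all $b_m\le1$.* Taylor's formula and Lemma 4(2) give
$$\delta\le\hat\Phi(y)=\sum_m\frac{\langle a_w^m\hat{\mathcal A},\Psi(P_Vy)\rangle}{m!}\le e^{2-|w|^2/2}.$$
Hence $|w|\le2\sqrt\Lambda$. Guess a grid point $h\in V$ within $1/2$ of $P_Vy$, and return $x(h)$. By Lemma 4(4), its distance from $x$ is at most $4\sqrt\Lambda+2\le6\sqrt\Lambda$.

*Case 2: some $b_m>1$.* Guess an index $m\in[1,D]$ maximizing $b_m$. The tensor $\mathcal X=a_w^{m-1}\hat{\mathcal A}$ satisfies $|\mathcal X|\le b_m=|a_w\mathcal X|$. Let $g_1,\dots,g_{m-1}$ be independent standard Gaussians in $E$, and put
$$\tilde{\mathcal X}=a_{w+\sigma g_1}\cdots a_{w+\sigma g_{m-1}}\hat{\mathcal A},\qquad\sigma^2=\frac1{64R^2M^2D}.$$
In the expansion of this product, terms involving different sets of Gaussians are uncorrelated. By (6),
$$\mathbb E|\tilde{\mathcal X}-\mathcal X|^2\le\sum_{l\ge1}\binom{m-1}l(\sigma^2M)^lb_{m-1-l}^2\le\frac{b_m^2}{32R^2M}.$$
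With probability at least $3/4$, therefore, $|\tilde{\mathcal X}-\mathcal X|^2\le b_m^2/(8R^2M)$. On this event, $|a_w\tilde{\mathcal X}|\ge b_m/2$ and $|\tilde{\mathcal X}|\le2b_m$.

The trial samples $\mathcal Y=a_{\sigma g_1}\cdots a_{\sigma g_{m-1}}\hat{\mathcal A}$, which does not involve $w$. Apply (4) with a shift of squared length at most $2DR^2/\sigma^2=\Lambda^{O(1)}$. With probability $\exp(-\Lambda^{O(1)})$ we get $|a_w\mathcal Y|\ge|\mathcal Y|/4>0$.

Let $U$ be spanned by the eigenvectors of $\Gamma(\mathcal Y/|\mathcal Y|)$ with eigenvalue above $1/(64R^2)$. Then $\dim U\le64R^2M$, and
$$\tfrac1{16}\le M|P_Uw|^2+\tfrac1{32}.$$
Replacing $V$ by $V+U$ thus lowers $|w|^2$ by at least $1/(32M)$.

Case 2 can succeed at most $64R^2M$ times, so $\dim V=\Lambda^{O(1)}$ throughout. We guess in each round which case holds. Multiplying the conditional success probabilities proves the lemma. ∎

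**Lemma 7.** *Suppose $\|\mathcal A\|_{\rm sp}\ge2\delta$, and fix a maximizer $x$. In time $\mathrm{poly}(z,K,d)\exp(\Lambda^{O(1)})$ one can compute a list of $e^{O(\Lambda)}$ tuples that, with probability at least $0.9$, contains a tuple within $24\sqrt\Lambda$ of $x$.*

*Proof.* We first describe how to prune a list. For a tuple $p$, let $T_p=\bigotimes_k\frac12(I+p_kp_k^\top)$, and call $\langle\mathcal A,T_p\mathcal A\rangle$ the *score* of $p$. Scores are computable in polynomial time. Cauchy–Schwarz gives
$$\mathcal A(x)^2\le\langle\mathcal A,T_p\mathcal A\rangle\prod_k(2-\langle x_k,p_k\rangle^2)\le\langle\mathcal A,T_p\mathcal A\rangle\,e^{\mathrm{dist}(x,p)^2}.$$
So every tuple within $6\sqrt\Lambda$ of a target has score at least $s_*=e^{-38\Lambda}$.

For unit vectors $a,b$, expanding the product shows
$$\|(I+aa^\top)(I+bb^\top)\|_{\rm op}\le2+2|\langle a,b\rangle| .$$
Hence $\|T_pT_{p'}\|_{\rm op}\le e^{-\mathrm{dist}(p,p')^2/4}$. If $n$ tuples have scores at least $s_*$ and pairwise distances above $18\sqrt\Lambda$, then
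$$n^2s_*^2\le\Big|\sum_pT_p\mathcal A\Big|^2\le n+n^2e^{-81\Lambda},$$
so $n\le2/s_*^2$. To prune, discard the tuples with score below $s_*$ and keep a maximal $18\sqrt\Lambda$-separated subset of the rest.

For $m<K$, form an order-$m$ tensor $\mathcal A^{(m)}$ by merging modes $m,\dots,K$. Restrict the merged mode to the span of the $z$ corresponding products in $\mathcal A$. Coordinates for this span come from their Gram matrix. Let $x^{(m)}$ consist of $x_1,\dots,x_{m-1}$ and the normalized projection of $x_m\otimes\cdots\otimes x_K$ onto this span.

The normalization multiplies the value and the first $m-1$ contractions by the same factor, which is at least one. Thus $x^{(m)}$ is a target for $\mathcal A^{(m)}$. Set $\mathcal A^{(K)}=\mathcal A$ and $x^{(K)}=x$.

We maintain a list containing a tuple within $24\sqrt\Lambda$ of $x^{(m)}$. For $m=1$, any unit vector will do. To pass from $m-1$ to $m$, replace the last factor of each listed tuple by two arbitrary unit vectors. One resulting tuple is within $24\sqrt\Lambda+2\le R$ of $x^{(m)}$.

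From each resulting tuple, run the trial of Lemma 6 on $\mathcal A^{(m)}$ a total of $\exp(\Lambda^{O(1)})\log(10K)$ times. Except with probability $1/(10K)$, some output is within $6\sqrt\Lambda$ of $x^{(m)}$. Pruning the outputs restores the invariant. A union bound over $m$ completes the proof. ∎

### B.2 Coarse rounding

**Lemma 8.** *Given $p$ within distance $R$ of a target, there is a trial that returns $x'$ with $|\mathcal A(x')|\ge\exp(-O(\Lambda^2))$, with probability $\exp(-\Lambda^{O(1)})$.*

*Proof.* Guess the chart with $\gamma=1/(8R^2)$. Let $v_1,\dots,v_n$ be the eigenvectors of $\Gamma(\hat{\mathcal A})$ with eigenvalue above $\delta^2/(64R^2)$. Then $n=e^{O(\Lambda)}$. Let $y'$ be the projection of $y$ onto their span. Integrating along the segment from $y'$ to $y$ gives
$$|\hat\Phi(y)-\hat\Phi(y')|\le e\,|a_{y-y'}\hat{\mathcal A}|\le\delta/2 .$$
Consequently some homogeneous part $\Phi_m$ with $m\le D$ satisfies $|\Phi_m(y')|\ge\delta/(2D+2)$. If $m=0$, the tuple $x(0)$ suffices.

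Otherwise, the coordinates of $y'$ have $\ell_1$ norm at most $\sqrt n|y|$. Expand the symmetric multilinear form of $\Phi_m$ in these coordinates, and apply the polarization identity to its largest coefficient. This gives indices and signs for which $u=\frac{|y|}m\sum_{j=1}^m\pm v_{i_j}$ satisfies
$$|u|\le|y|,\qquad|\Phi_m(u)|\ge\frac{m!}{m^m}\,n^{-m/2}\frac{\delta}{2D+2}\ge e^{-O(\Lambda^2)}.$$

The polynomial $\phi(\zeta)=\Phi(\zeta u)$ is bounded by 1 on the unit disc. Cauchy's estimate and the two-constants theorem on each half-disc give
$$2^{-m}|\Phi_m(u)|\le\max_{|\zeta|\le1/2}|\phi(\zeta)|\le\Big(\max_{-1\le t\le1}|\phi(t)|\Big)^{1/3}.$$
Here we used that the harmonic measure of the diameter, seen from $|\zeta|\le1/2$, is at least $1-\frac4\pi\arctan\frac12>\frac13$. So $|\Phi(tu)|\ge e^{-O(\Lambda^2)}$ for some real $t\in[-1,1]$.

By Lemma 4(2) and Cauchy's estimate, $\Phi$ is $e^{2R}$-Lipschitz on the ball of radius $|y|$. We may therefore round the scalar $t|y|$ toward zero on a grid of spacing $e^{-O(\Lambda^2)}$ and lose at most half the value. Guess $m$, the indices, the signs and this scalar, and apply Lemma 4(3). ∎

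### B.3 Fine rounding

**Lemma 9.** *Given $p$ within distance $R$ of a target of value $\tau$, there is a trial that returns $x'$ with $|\mathcal A(x')|\ge\tau-\delta$, with probability $\exp(-O(\Lambda^8/\delta))$.*

*Proof.* Guess the chart with $\gamma=\delta/(C_0\Lambda^5)$, where $C_0$ is a large constant. Then $D=O(\Lambda\log C_0)$, so
$$M^2R^2\gamma=O(\delta\log^2C_0/C_0).\tag{7}$$
The constants in the error estimates below do not depend on $C_0$.

**Step 1: the trial.** Let $V_0$ be spanned by the eigenvectors of $\Gamma(\hat{\mathcal A})$ with eigenvalue above $\gamma$. Then $\dim V_0\le M/\gamma$, and
$$|a_v\hat{\mathcal A}|^2\le\gamma|v|^2\qquad\text{for }v\perp V_0.\tag{8}$$
For a tensor $\mathcal Z$, define a symmetric matrix on $V_0^\perp$ by $B(\mathcal Z)_{ij}=\langle a_ia_j\hat{\mathcal A},\mathcal Z\rangle$.

Let $q=\lceil\log(M/\gamma)\rceil$. A *sample at scale $j$*, denoted $B_j$, is the matrix $B(g)/\sqrt{jq}$ truncated to its $j$ eigenvalues of largest modulus, for a fresh standard Gaussian tensor $g$. We sample $B(g)$ from the covariance of its entries, without forming $g$.

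The trial maintains a subspace $V\supseteq V_0$, initially $V_0$, with a growing orthonormal basis. For each new basis vector it guesses the corresponding coordinate of $y$, rounded toward zero to a multiple of $\gamma^2$. Let $h\in V$ have these coordinates, and let $w=y-P_Vy$. Then $h\perp w$ and $|h+w|\le|y|$.

Let $H$ be the Hessian of $\hat\Phi$ at $h$, restricted to $V^\perp$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its eigenvectors by $v_1,v_2,\dots$. Let $s$ be the power of two in $[1/\gamma,2/\gamma)$. A *move of cost $j$* replaces $V$ by $V+U$, where $U$ is one of the following:

- (i) the span of $P_{V^\perp}\nabla\hat\Phi(h)$, with $j=1$;
- (ii) the span of $v_1,\dots,v_j$, with $j\le2R^2/\gamma$;
- (iii) the sum of the ranges of independent samples $B_j$ and $B_{2j}$, with $j<s$ a power of two.

In each round, the trial guesses a move type and a cost, or decides to stop. A move is *useful* if $|P_Uw|^2\ge j\gamma$. Such a move lowers $|w|^2$ by at least $j\gamma$ and adds at most $3j$ dimensions. A sequence of useful moves therefore has total cost at most $2R^2/\gamma$, and keeps $\dim V\le7M/\gamma$.

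**Step 2: a large Taylor remainder yields a useful move.** Taylor's formula reads
$$\hat\Phi(h+w)=\hat\Phi(h)+\langle\nabla\hat\Phi(h),w\rangle+\tfrac12w^\top Hw+w^\top B_*w,\tag{9}$$
where $B_*=B(\mathcal Z_*)$ and
$$\mathcal Z_*=\int_0^1(1-t)\big(\Psi(h+tw)-\Psi(h)\big)\,dt=a_w^\top\int_0^1\frac{(1-t)^2}2\Psi(h+tw)\,dt .$$
The first expression gives $|\mathcal Z_*|\le e$. The second, with (6) and (8), gives
$$|B_*|^2\le(e/6)^2\sum_{i,j}|a_ia_ja_w\hat{\mathcal A}|^2\le M^2R^2\gamma .$$

By the same two inequalities, $\mathbb EB(g)^2$ has operator norm at most $M\gamma$ and trace at most $M^2$. Thus (5) gives $\mathbb E\|B(g)\|_{\rm op}\le3\sqrt{qM\gamma}$. Apply Markov's inequality and then (4), with shift $\sqrt{jq}\,\mathcal Z_*$. With probability at least $\frac14e^{-8jq}$,
$$\|B(g)/\sqrt{jq}-B_*\|_{\rm op}\le6\sqrt{M\gamma/j}.$$
The $(j+1)$-st singular value of $B_*$ is at most $|B_*|/\sqrt j$. On this event, Weyl's inequality therefore gives
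$$\|B_j-B_*\|_{\rm op}\le13MR\sqrt{\gamma/j}.\tag{10}$$

Take any $B_1,B_2,B_4,\dots,B_s$ satisfying (10). If no consecutive pair defines a useful move, then telescoping over powers of two gives
$$|w^\top B_*w|\le\gamma\|B_1\|_{\rm op}+\sum_{j<s}j\gamma\,\|B_{2j}-B_j\|_{\rm op}+|w|^2\|B_*-B_s\|_{\rm op}\le C_1MR^3\gamma$$
for an absolute constant $C_1$.

Now suppose $|w^\top B_*w|>C_1MR^3\gamma$. Draw the samples independently, each conditioned on (10). Some consecutive pair is always useful. Hence some fixed $j$ gives a useful pair with conditional probability at least $1/\log_2s$. Without the conditioning, move (iii) of cost $j$ is useful with probability $e^{-O(j\Lambda)}$.

**Step 3: reaching a terminal state.** Call a state *terminal* if no move of type (i) or (ii) is useful and $|w^\top B_*w|\le C_1MR^3\gamma$. At every other state there is a cost $j$ for which the trial makes a useful move, and guesses the new coordinates, with probability $e^{-O(j\Lambda)}$.

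The total cost is at most $2R^2/\gamma$. Including the chart and the coordinates in $V_0$, the trial stops at a terminal state with probability
$$\exp(-O(M\Lambda/\gamma))=\exp(-O(\Lambda^8/\delta)).$$

At that state, (8) gives $|P_{V^\perp}\nabla\hat\Phi(h)|\le e\sqrt\gamma$. Since move (i) is not useful, the linear term in (9) is at most $e\gamma$ in modulus. Moreover, $\hat\Phi$ is $e\sqrt M$-Lipschitz on the ball of radius $|y|$, and $|y-h-w|\le\gamma^2\sqrt{7M/\gamma}$. Combining these facts with Lemma 4 and (9),
$$\hat\Phi(h)+\tfrac12w^\top Hw\ge\tau-O(M^2R^2\gamma).\tag{11}$$

**Step 4: replacing $w$ by random signs.** Guess $m=\lfloor|w|^2/\gamma\rfloor$. No move of type (ii) is useful, so
$$\sum_{i\le j}\langle w,v_i\rangle^2\le\min\{j\gamma,|w|^2\}\qquad\text{for all }j.$$
Summation by parts and $\|H\|_{\rm op}\le eM$ give
$$w^\top Hw\le\gamma\sum_{i\le m}\mu_i+eM\gamma.\tag{12}$$

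Let $u=\sqrt\gamma\sum_{i\le m}\varepsilon_iv_i$ with independent uniform signs $\varepsilon_i$. Then $|h+tu|\le|y|$ for $0\le t\le1$. Expand $\hat\Phi(h+u)$ to third order. The odd terms have mean zero, so
$$\mathbb E\hat\Phi(h+u)\ge\hat\Phi(h)+\frac\gamma2\sum_{i\le m}\mu_i-\frac e{24}\,\mathbb E|a_u^4\hat{\mathcal A}|.\tag{13}$$

The matrix $\mathbb E[\varepsilon^{\otimes4}(\varepsilon^{\otimes4})^\top]$ is nonnegative and entrywise at most its Gaussian analogue. By Wick's formula, that analogue is a sum of 105 pairing matrices, each of operator norm at most $m^2$. Using (6) four times,
$$\mathbb E|a_u^4\hat{\mathcal A}|^2\le105\,m^2\gamma^4M^4\le420\,R^4\gamma^2M^4 .$$

Together with (11)–(13) and Lemma 4(3), this gives $\mathbb E\Phi(h+u)\ge\tau-O(M^2R^2\gamma)$. By (7), the right side is at least $\tau-\delta/2$ when $C_0$ is large. Since $\Phi(h+u)\le1$, we have $\Phi(h+u)\ge\tau-\delta$ with probability at least $\delta/2$. Return $x(h+u)$ and apply Lemma 4(3). ∎

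### B.4 Proof of Theorem 1

We may assume $\mathcal G\ne0$.

(a) Index the $\alpha^{-2}$ slices by $j$, and let $e_j$ be the corresponding product of coordinate vectors in modes $3,\dots,K$. Let $(\sigma_j,u_j,v_j)$ be a leading singular triple of slice $j$. Put
$$\mathcal Z=|\sigma|^{-1}\sum_j\sigma_j\,u_j\otimes v_j\otimes e_j .$$
The summands are orthogonal, so $|\mathcal Z|=1$. Also $\|\mathcal Z\|_{\rm tr}\le\sum_j\sigma_j/|\sigma|\le1/\alpha$. For any tuple $x$,
$$\mathcal G(x)\le\sum_j\sigma_j\,|\langle e_j,x_3\otimes\cdots\otimes x_K\rangle|\le|\sigma|=\langle\mathcal G,\mathcal Z\rangle .$$

(b, c) Let $\mathcal A=\mathcal G/|\mathcal G|$ and compute the list of Lemma 7. From each listed tuple, repeat the trial of Lemma 8 for (b), or of Lemma 9 for (c), often enough to succeed with probability $0.9$. Keep the output $x'$ with the largest $|\mathcal A(x')|$, or an arbitrary tuple if there is no output. Choose a sign so that $\mathcal A(x')\ge0$.

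For (c), return $\bigotimes_kx'_k$. For (b), return $\rho\bigotimes_kx'_k$, where $1/\rho$ is the lower bound in Lemma 8.

If $\|\mathcal A\|_{\rm sp}\ge2\delta$, the lemmas and $\|\mathcal A\|_{\rm sp}\le1$ give $\langle\mathcal A,\mathcal Z\rangle\ge\|\mathcal A\|_{\rm sp}-\delta$ with probability at least $0.8$. Otherwise $\langle\mathcal A,\mathcal Z\rangle\ge0\ge\|\mathcal A\|_{\rm sp}-2\delta$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

## C Proofs Omitted in Sections 4.2 and 5

*Proof of Theorem 2.* In cases (b) and (c), take $\delta=\sqrt{\eta\epsilon}/2$. Repeat each oracle call $O(\log T)$ times and keep the direction with the largest inner product. With probability at least $2/3$, all $T$ directions are valid. We condition on this event.

The minimum in step 3 exists, since $\ell\ge0$, $\lambda>0$, and $s'=0$ implies $\mathcal W'=0$. By induction, $\|\mathcal W_t\|_{\rm tr}\le s_t$. Optimality of the rescaling gives
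$$\langle\mathcal G_t,\mathcal W_t\rangle=\lambda s_t,$$
and this holds trivially when $t=0$ or $a=0$.

Let $F_t=\ell(\mathcal W_t)+\lambda s_t\ge f(\mathcal W_t)$ and $g_t=(\langle\mathcal G_t,\mathcal Z_t\rangle-\lambda\rho)_+$. Smoothness gives
$$F_{t+1}\le F_t-\frac{g_t^2}{2L\mu^2}.\tag{14}$$

Fix $\mathcal W$ and put $\kappa=\|\mathcal W\|_{\rm tr}$. If $\kappa=0$, then (3) follows from $F_t\le F_0$. Otherwise, convexity gives
$$\ell(\mathcal W)\ge F_t-\langle\mathcal G_t,\mathcal W\rangle\ge F_t-\kappa\big(g_t+\lambda\rho+\delta|\mathcal G_t|\big).$$
A nonnegative $L$-smooth function satisfies $|\nabla\ell|^2\le2L\ell$. Hence
$$\delta\kappa|\mathcal G_t|\le\delta\kappa\sqrt{2LF_t}\le\frac\eta{1+\eta}F_t+\frac{1+\eta}{2\eta}\delta^2L\kappa^2 .$$

Define
$$\Delta_t=F_t-(1+\eta)(\ell(\mathcal W)+\rho\lambda\kappa)-2\delta^2L\kappa^2/\eta .$$
The last two inequalities imply $\kappa g_t\ge(\Delta_t)_+/2$. With $B=8L\mu^2\kappa^2$, inequality (14) becomes
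$$\Delta_{t+1}\le\Delta_t-(\Delta_t)_+^2/B .$$
Thus $\Delta_1\le B/4$, and $1/\Delta_t$ increases by at least $1/B$ per step while $\Delta_t$ remains positive. It follows that $\Delta_t\le B/(t+3)$ for all $t\ge1$.

For $T=\lceil16\mu^2/\epsilon\rceil$, each of $B/(T+3)$ and $2\delta^2L\kappa^2/\eta$ is at most $\epsilon L\kappa^2/2$. This proves (3). In case (a) we have $\delta=0$, and the same argument applies with the terms involving $\eta$ omitted. The costs follow from Theorem 1. ∎

*Proof of Proposition 3.* A net argument gives $\|\mathcal N\|_{\rm sp}\le c_0\sqrt d$ with high probability, for an absolute constant $c_0\ge1$. Set $b=128cc_0$ and $\beta=b\sqrt d$. Given the observation $\mathcal Y$, run the algorithm with
$$\ell(\mathcal W)=\tfrac12\big(1-\langle\mathcal Y,\mathcal W\rangle/\beta\big)^2,\qquad\lambda=\frac1{32c},\qquad\epsilon=\frac1{128d^2}.$$
With high probability, $L=2d^2$ is a valid smoothness constant.

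In the spiked case, with high probability a multiple of $v^{\otimes3}$ with trace norm at most 2 has zero loss. A successful run therefore gives $f(\widehat{\mathcal W})\le1/8$. This implies $\langle\mathcal Y,\widehat{\mathcal W}\rangle\ge\beta/2$ and $\|\widehat{\mathcal W}\|_{\rm tr}\le4c$. Subtracting the noise,
$$\widehat{\mathcal W}(v,v,v)\ge\tfrac12-4cc_0/b\ge\tfrac14 .$$

Discard any run with $|\widehat{\mathcal W}|>4c$. Let $S_k$ be spanned by the left singular vectors of the mode-$k$ unfolding of $\widehat{\mathcal W}$ with singular value at least $1/24$. These spaces have constant dimension.

Projecting the three copies of $v$ onto them changes $\widehat{\mathcal W}(v,v,v)$ by at most $1/8$. Hence $\prod_k|P_{S_k}v|\ge1/(32c)$. The restriction of $\mathcal Y$ to $S_1\otimes S_2\otimes S_3$ then has spectral norm at least
$$\beta/(32c)-c_0\sqrt d=3c_0\sqrt d .$$

Without a spike, every restriction has spectral norm at most $c_0\sqrt d$. A net of constant size distinguishes the two cases, and $O(\log d)$ repetitions make the failure probability vanish. The total time is $\exp(O(d^{2\omega}))$. ∎
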